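# A Short Analysis of LSDS++ via Random Representatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

LSDS++ (Fan, Li and Li, 2023) refines the k-means++ seeding by local search steps that test only two swaps each. Its main theorem says that $O(k\log\log k)$ steps give a constant approximation in expectation. We give a short proof of this theorem. We draw one uniform representative from each optimal cluster, apply the classical swap argument to these representatives, and finish with the Cauchy–Schwarz inequality. No coresets, good clusters or success probabilities are needed. The same argument brings the expected ratio below $27$, matching the bound of Beretta et al. (2023) for the search that tests all $k$ swaps.

## 1. Introduction

In k-means clustering, we are given a set $P$ of $n$ points in $\mathbb R^d$ and look for a set $C$ of $k$ centers minimizing

$$cost(P,C)=\sum_{x\in P}\min_{c\in C}\|x-c\|^2 .$$

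We write $opt_k$ for the minimum.

### 1.1. Algorithms for k-means

The usual heuristic is that of Lloyd (1982), whose output can be arbitrarily far from optimal. Constant ratios can be obtained by local search, which repeatedly exchanges a center for a new point. Arya et al. (2004) analyzed this method for k-median and Kanungo et al. (2004) for k-means. Gupta and Tangwongsan (2008) gave simplified proofs. These analyses add up the effects of test swaps, each of which inserts an optimal center.

### 1.2. Center initialization for k-means

The k-means++ seeding of Arthur and Vassilvitskii (2007) has expected ratio $O(\log k)$. Lattanzi and Sohler (2019) reduced the ratio to a constant by appending $O(k\log\log k)$ steps of LocalSearch++. Such a step samples a point and tests its swap with every center. Choo et al. (2020) showed that $O(k)$ of these steps suffice with high probability. Beretta et al. (2023) showed that $O(k\log\log k)$ steps reach any ratio above $(2+\sqrt{10})^2\approx 26.65$ with constant probability.

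Fan et al. (2023) introduced LSDS++, which tests the sampled point against just two centers: the nearest one and a uniformly random one.

### 1.3. Our results and techniques

We reprove the main theorem of Fan et al. (2023), which is their Theorem 1.1, stated precisely as their Theorem 3.7. Our detailed version is Theorem 3.3.

**Theorem 1.1.** *After k-means++ and $O(k\log\log k)$ steps of LSDS++, the centers $C$ satisfy $E[cost(P,C)]\le 27\,opt_k$. A step that tests only the random center takes expected time $O(nd)$.*

**Running time.** The restriction to the random center in the last sentence is the one made in their Theorem 3.7; their informal statement omits it. Section 4 goes further. The full step can be run in time $O(nd+n\log k)$, and with one extra coin flip per step a single algorithm has both the approximation guarantee and expected step time $O(nd)$. Neither their paper nor this one proves $O(nd)$ for the unmodified full step when $d=o(\log k)$.

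**Earlier proofs.** The four analyses of sampled local search in Section 1.2 share a plan. They define a core (or "coreset") of each optimal cluster and show that sampling often hits it. They then define good clusters, show that these carry a constant share of the cost, and count successful steps. Fan et al. follow this plan twice, in two cases, with a capture graph built from coresets. The most streamlined version we know is that of Beretta et al. It merges the cases by weighting the swaps but keeps the other ingredients, and it assumes that the best center is removed.

**Analysis roadmap.** We let the test swaps insert a *uniformly random point* of each optimal cluster. This has two benefits. A sum over all points that the algorithm might sample becomes an expectation over these $k$ representatives, so no core is needed. Also, the center capturing a representative is by definition its nearest center, which LSDS++ always tests. Cauchy–Schwarz then bounds the expected gain of a step directly.

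The test swaps and the reassignment estimate of Section 2.2 are adapted from Kanungo et al. and Gupta and Tangwongsan; compare also Lemma 8 of Beretta et al. The factor $2$ for a uniform point of a cluster, and the pairing of Cauchy–Schwarz with $D^2$-sampling, appear in Arthur and Vassilvitskii. Fan et al. observed that a small chance of drawing a removable center is offset by a larger gain. Our contribution is to build the capture graph on random representatives and so combine these ideas in one calculation.

## 2. Preliminaries

We assume that $P$ has more than $k$ distinct points, since otherwise the seeding has cost zero. Fix an optimal partition of $P$ into nonempty clusters $P_1,\dots,P_k$, with sizes $n_i$ and centroids $\mu_i$. Expanding the square gives, for every $z\in\mathbb R^d$,

$$cost(P_i,z)=cost(P_i,\mu_i)+n_i\|z-\mu_i\|^2. \tag{1}$$

In particular, $opt_k=\sum_i cost(P_i,\mu_i)$.

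Let $C$ be the current set of $k$ centers, and let $\Phi=cost(P,C)>0$. For $x\in P$, let $N(x)$ be its nearest center, with ties broken by a fixed order, and let $D(x)=\|x-N(x)\|$. The cell of $q\in C$ is $V(q)=\{x\in P:N(x)=q\}$. The gain from swapping in $p\in P$ for $q\in C$ is

$$\Delta(p,q)=\Phi-cost\big(P,(C\setminus\{q\})\cup\{p\}\big).$$

*$D^2$-sampling* draws $p\in P$ with probability $D(p)^2/\Phi$. The k-means++ seeding starts from a uniform point of $P$ and adds $k-1$ points, each by $D^2$-sampling with respect to the centers chosen so far. It takes time $O(ndk)$. Its guarantee, which Fan et al. also use, is the only result we quote.

**Theorem 2.1** (Arthur and Vassilvitskii, 2007)**.** *The k-means++ centers $C_0$ satisfy $E[cost(P,C_0)]\le 8(\ln k+2)\,opt_k$.*

### 2.1. Representatives and capture graph

For the analysis only, draw a *representative* $p_i$ uniformly from each $P_i$, independently. Until Section 3.3, $C$ is fixed and $E$ denotes expectation over this draw. Every function $f:P\to\mathbb R$ satisfies

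$$E\sum_{i=1}^k n_if(p_i)=\sum_{x\in P}f(x). \tag{2}$$

We write $w_i=cost(P_i,C)$ and $b_i=cost(P_i,p_i)$, so that $\sum_i w_i=\Phi$.

**Definition 2.2** (Capture graph)**.** The center $c_i=N(p_i)$ *captures* the index $i$. Let $L$ be the set of centers that capture no index. Let $S$ be the set of indices $i$ such that $c_i=c_j$ for some $j\ne i$.

The list $c_1,\dots,c_k$ has at most $(k-|S|)+|S|/2$ distinct entries, so

$$|S|\le 2|L|. \tag{3}$$

### 2.2. Reassignment cost

When a point of $P_j$ loses its center, we send it to $c_j$.

**Definition 2.3** (Reassignment cost)**.** For $q\in C$, let

$$r(q)=\sum_{j=1}^k\ \sum_{x\in P_j\cap V(q)}\big(\|x-c_j\|^2-D(x)^2\big).$$

Every term is nonnegative. The total is $R=\sum_{q\in C}r(q)=\sum_j cost(P_j,c_j)-\Phi$.

**Lemma 2.4.** *If $q\in C$ captures no index other than $i$, then $\Delta(p_i,q)\ge w_i-b_i-r(q)$.*

*Proof.* Assign all of $P_i$ to $p_i$, which gains $w_i-b_i$. For $j\ne i$, assign $P_j\cap V(q)$ to $c_j$, which remains a center because $c_j\ne q$. This loses at most $r(q)$. All other points keep their centers. □

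**Lemma 2.5.** *We have $E\sum_i b_i=2\,opt_k$ and $E[R]\le 2\,opt_k+2\sqrt{\Phi\, opt_k}$.*

*Proof.* Write $\mu(x)=\mu_i$ for $x\in P_i$. By (1) and (2), every map $F:P\to\mathbb R^d$ satisfies

$$E\sum_i cost(P_i,F(p_i))=opt_k+\sum_{x\in P}\|F(x)-\mu(x)\|^2 .$$

Taking $F(x)=x$ gives the first claim. Taking $F=N$, the triangle and Cauchy–Schwarz inequalities give

$$E[R]+\Phi\le opt_k+\sum_{x\in P}\big(D(x)+\|x-\mu(x)\|\big)^2\le opt_k+\big(\sqrt\Phi+\sqrt{opt_k}\big)^2,$$

which is the second claim. □

## 3. Analysis of LSDS++

**Algorithm 1** One step of LSDS++ (Fan et al., 2023)

1. Draw $p\in P$ by $D^2$-sampling and, independently, $q\in C$ uniformly.
2. If $\Delta(p,N(p))>\Delta(p,q)$, set $q\leftarrow N(p)$.
3. If $\Delta(p,q)>0$, replace $q$ by $p$ in $C$.

Given the sampled point $p$, the expected decrease in cost is

$$g(p)=\frac1k\sum_{q\in C}\max\big\{0,\ \Delta(p,q),\ \Delta(p,N(p))\big\}\ \ge 0 .$$

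We use this formula to define $g$ on all of $P$. By (2), the expected decrease in one step is

$$G=\sum_{p\in P}\frac{D(p)^2}{\Phi}\,g(p)=\frac1\Phi\,E\sum_i n_iD(p_i)^2\,g(p_i). \tag{4}$$

### 3.1. The gain at the representatives

In the next lemma, $\theta_i$ is the probability of testing a suitable partner for $p_i$, and $\rho_i$ is the average reassignment cost of that partner.

**Lemma 3.1.** *For every choice of representatives, there are $\theta_i>0$ and $\rho_i\ge0$ such that*

$$g(p_i)\ge\theta_i(w_i-b_i-\rho_i)\ \text{ for all } i,\qquad \sum_i\rho_i\le 2R,\qquad \sum_i\frac1{\theta_i}\le 3k .$$

*Proof.* For $i\notin S$, use $g(p_i)\ge\Delta(p_i,c_i)$, and set $\theta_i=1$ and $\rho_i=r(c_i)$. For $i\in S$, the set $L$ is nonempty by (3). Use $g(p_i)\ge\frac1k\sum_{q\in L}\Delta(p_i,q)$, and set

$$\theta_i=\frac{|L|}{k},\qquad \rho_i=\frac1{|L|}\sum_{q\in L}r(q).$$

In both cases, Lemma 2.4 gives the first inequality.

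In $\sum_i\rho_i$, the coefficient of $r(q)$ is at most $1$ if $q\notin L$, and it is $|S|/|L|\le2$ if $q\in L$. This gives the second inequality. In $\sum_i1/\theta_i$, the indices outside $S$ contribute at most $k$, and those in $S$ contribute at most $2k$ by (3). □

### 3.2. The gain of one step

Fix any $\alpha>(2+\sqrt{10})^2$ and put

$$\varepsilon=\frac12\Big(1-\frac4{\sqrt\alpha}-\frac6\alpha\Big)\in\Big(0,\frac12\Big).$$

**Lemma 3.2.** *If $\Phi\ge\alpha\,opt_k$, then $G\ge\dfrac{\varepsilon^3}{3k}\,\Phi$.*

*Proof.* Let $h_i=\max\{0,\ (1-\varepsilon)w_i-b_i-\rho_i\}$. By Lemmas 3.1 and 2.5,

$$E\sum_i h_i\ \ge\ (1-\varepsilon)\Phi-6\,opt_k-4\sqrt{\Phi\,opt_k}\ \ge\ \varepsilon\Phi. \tag{5}$$

We now bound both factors in (4) from below in terms of $h_i$. Lemma 3.1 and $g\ge0$ give $g(p_i)\ge\theta_ih_i$. For the other factor, combine $D(x)\le\|x-p_i\|+D(p_i)$ with $(u+v)^2\le \frac{u^2}{1-\varepsilon}+\frac{v^2}{\varepsilon}$ to get

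$$(1-\varepsilon)D(x)^2-\|x-p_i\|^2\le D(p_i)^2/\varepsilon .$$

Summing over $x\in P_i$ and using $\rho_i\ge 0$ gives $n_iD(p_i)^2\ge\varepsilon h_i$.

Substitute these two bounds into (4). Then apply Cauchy–Schwarz, followed by $\sum_i1/\theta_i\le3k$ and Jensen's inequality, and finally (5):

$$G\ \ge\ \frac\varepsilon\Phi\,E\sum_i\theta_ih_i^2\ \ge\ \frac\varepsilon\Phi\,E\,\frac{(\sum_ih_i)^2}{\sum_i1/\theta_i}\ \ge\ \frac{\varepsilon}{3k\Phi}\Big(E\sum_ih_i\Big)^2\ \ge\ \frac{\varepsilon^3}{3k}\,\Phi. \qquad\square$$

### 3.3. Combining the steps

From here on, $E$ refers to the randomness of the algorithm.

**Theorem 3.3.** *Let $C_Z$ be the centers after k-means++ and $Z$ steps of LSDS++. With $\alpha$ and $\varepsilon$ as above,*

$$E[cost(P,C_Z)]\le\Big(\alpha+8(\ln k+2)\,e^{-\varepsilon^3Z/(3k)}\Big)\,opt_k. \tag{6}$$

*In particular, the expected ratio is at most $124$ whenever $Z\ge160\,k\ln\ln k$, and it is at most $27$ after $O(k\log\log k)$ steps.*

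*In the variant that tests only the random center, each step takes expected time $O(nd)$. The seeding and $O(k\log\log k)$ such steps therefore take expected time $O(ndk\log\log k)$.*

(Expressions involving $\log\log k$ are meant for $k\ge3$. For $k\le2$, Theorem 2.1 already gives a ratio below $22$.)

*Proof.* Let $\gamma=\varepsilon^3/(3k)$ and $\Phi_t=cost(P,C_t)$. Every center set satisfies $G\ge\gamma(\Phi-\alpha\,opt_k)$. This follows from Lemma 3.2 if $\Phi\ge\alpha\,opt_k$, and from $G\ge0$ otherwise. Hence

$$E[\Phi_{t+1}]-\alpha\,opt_k\le(1-\gamma)\big(E[\Phi_t]-\alpha\,opt_k\big).$$

Iterating gives $E[\Phi_Z]\le\alpha\,opt_k+e^{-\gamma Z}E[\Phi_0]$, and Theorem 2.1 yields (6).

For $\alpha=100$ we have $\varepsilon=0.27$ and $3/\varepsilon^3<160$. So for $Z\ge160\,k\ln\ln k$, the ratio is at most $100+8(\ln k+2)/\ln k\le124$. For $\alpha=26.9$, any $Z\ge(3k/\varepsilon^3)\ln\big(80(\ln k+2)\big)$ gives a ratio of at most $27$.

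For the running time, store $N(x)$ and $D(x)$ for every $x$, so that sampling takes time $O(n)$. To test the swap of $p$ with $q$, and to update the stored values if it is accepted, we compute one distance for each point outside $V(q)$ and $k$ distances for each point inside. This takes time

$$O\big(nd+|V(q)|\,kd\big). \tag{7}$$

The cells partition $P$, so a uniform $q$ has $E|V(q)|=n/k$. □

## 4. Running Time of the Nearest-Center Swap

The proof of the main theorem is complete. This section adds two ways to pay for the swap with $N(p)$, whose cell may contain far more than $n/k$ points. The first uses extra memory, following Choo et al. (2020, Section 3.3).

**Proposition 4.1.** *With $O(ndk)$ preprocessing time and $O(nk)$ extra memory, Algorithm 1 runs in worst-case time $O(nd+n\log k)$ per step. This is $O(nd)$ when $d=\Omega(\log k)$.*

*Proof.* For each $x\in P$, keep its $k$ distances to the centers in a binary heap, with a pointer to each entry. The two smallest entries lie among the root and its children. Thus, once the $n$ distances to $p$ are computed, any swap can be tested in time $O(n)$. An accepted swap changes one key in each heap. □

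The second way needs no heaps and gives $O(nd)$ in every dimension. For $c\in C$, let

$$W(c)=cost(V(c),C),\qquad \tau(c)=\frac{\Phi}{\Phi+kW(c)} .$$

A *thinned step* is Algorithm 1 with line 2 executed only with probability $\tau(N(p))$.

**Proposition 4.2.** *A thinned step takes expected time $O(nd)$, and (6) holds for thinned steps with $4k$ in place of $3k$. Hence an expected ratio of at most $27$ is reached in expected total time $O(ndk\log\log k)$.*

*Proof.* The values $W(c)$ can be computed in time $O(n)$ from the stored distances. Since $\Pr[N(p)=c]=W(c)/\Phi$, line 2 tests a given center $c$ with probability $\tau(c)W(c)/\Phi\le1/k$. By (7), its expected time is $O(nd)$, as is that of the other lines.

For the approximation, let $g(p)\ge0$ now be the expected decrease of a thinned step given $p$. In Lemma 3.1, nothing changes for $i\in S$. For $i\notin S$ we have $g(p_i)\ge\tau(c_i)\Delta(p_i,c_i)$, so we take $\theta_i=\tau(c_i)$. These centers $c_i$ are distinct, and therefore

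$$\sum_{i\notin S}\frac1{\theta_i}=\sum_{i\notin S}\Big(1+\frac{kW(c_i)}{\Phi}\Big)\le2k .$$

Thus $\sum_i1/\theta_i\le4k$, and the proofs of Lemma 3.2 and (6) apply with $4k$ in place of $3k$. □

## 5. Conclusion

The guarantee for LSDS++ follows from the classical swap argument once the optimal centers are replaced by random representatives. The rule for choosing the outgoing center enters only through Lemma 3.1, where the sum $\sum_i1/\theta_i$ sets the rate of convergence. For this reason the same calculation covers the thinned step. It also covers LocalSearch++, whose gain at each sampled point $p$ is at least $g(p)$.
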